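# Sharp Rollout Complexity of Smooth Critics in Networked MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When expected future local rewards are smooth, the local critics of a networked Markov decision process admit local Taylor representations (Chikhi et al., 2026). We determine how many rollouts are needed to learn such a critic to uniform accuracy $\varepsilon$. On a $d$-dimensional lattice the minimax number is $\exp(\Theta(\log^{d+1}(1/\varepsilon)))$, and we find the leading constant. On a regular tree it is exponential in a power of $1/\varepsilon$. On a fixed connected network it is the nonparametric rate in the full state–action dimension. The lower bounds hold for every algorithm, although the kernel factorizes exactly and all states are observed. In our construction, neighbors use the fine digits of their states to mask their transitions, while expected rewards remain smooth under every policy. A multiscale Taylor critic attains these rates. With Lipschitz kernels or exact resets, polynomially many samples suffice. Assuming smooth expected rewards in place of smooth dynamics therefore has a superpolynomial price.

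## 1 Introduction

In a networked MDP, each agent interacts with its neighbors in a graph, and distant agents have exponentially small influence on its $Q$-function (Qu et al., 2022). This supports tabular, spectral and neural critics that read only a neighborhood (Qu et al., 2022; Ren et al., 2025; D. Wang et al., 2026; W. Wang et al., 2026). Their guarantees contain an error floor, and lowering it requires a larger neighborhood and a richer representation.

Chikhi et al. (2026) treat continuous states and unknown dynamics under a weak hypothesis: expected future local rewards are smooth, while the kernel itself may be discontinuous. Their Taylor Centroid critic is piecewise polynomial and is fitted from rollouts. They bound the uniform error of its linear version, use uniform error bounds to analyze the actor, and leave a guarantee for its neural version open. We ask for the best possible dependence on the accuracy under their hypothesis.

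Earlier work suggests two different answers. Learning a $C^q$ function of $n$ variables takes about $\varepsilon^{-2-n/q}$ samples (Stone, 1982), and this rate also governs unstructured smooth MDPs (Maran et al., 2024). A critic, however, is generated by local kernels with few inputs. In finite factored MDPs these can be estimated separately at polynomial cost (Kearns & Koller, 1999; Lu et al., 2024). Accordingly, the exponential lower bound of Sun et al. (2019) for factored MDPs applies only to model-free algorithms. Lower bounds under assumptions on values alone (Y. Wang et al., 2021; Song et al., 2024) do not impose a factorized kernel, and the locality bound of Shihab (2026) concerns communication rounds.

**Our contribution.** We show that a networked MDP can hide its local kernels from a learner who sees every state. Each rollout then reveals one noisy value of the critic and nothing more. This yields a lower bound on every graph, which we match by expanding each expected reward at its own radius and resolution. On a ring, the number of expansion points required by the guarantee of Chikhi et al. can be reduced to roughly its square root, but the number of rollouts cannot be made polynomial. The construction also gives hardness results for policy learning and mean-square estimation. Table 1 compares the settings.

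**Table 1:** Comparison with the closest results. The first three columns concern policy learning.

| | Lu et al. | Sun et al. | Maran et al. | Chikhi et al. | This paper |
|---|---|---|---|---|---|
| Factorized kernel | ✓ | ✓ | – | ✓ | ✓ |
| Continuous state–action | – | – | ✓ | ✓ | ✓ |
| Rollouts only | – | ✓ | – | ✓ | ✓ |
| Superpolynomial lower bound despite factorization | – | Model-free algorithms | – | – | All algorithms |

## 2 Problem Setting

There are $N$ agents on a graph $G$ with distance $d_G$ and maximum degree $\Delta$. Write $\mathcal N_j^r$ for the ball of radius $r$ around $j$, and $\mathcal N_j=\mathcal N_j^1$. Agent $j$ has state $s_j\in[0,1]^{d_s}$ and action $a_j\in[0,1]^{d_a}$, with $d_s,d_a\ge1$. Put $x_j=(s_j,a_j)$ and $D=d_s+d_a$. An observed context $z$ ranges over a fixed finite set $\mathcal Z$ with at least three elements. Kernels and policies are measurable and factorize:

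$$
P(dz',ds'\mid z,x)=P_g(dz'\mid z)\prod_jP_j(ds'_j\mid z,x_{\mathcal N_j}),\qquad
\pi(da\mid z,s)=\prod_j\pi_j(da_j\mid z,s_{\mathcal N_j^{\kappa_\pi}}).
$$

For local rewards $r_j(x_j)$ and a discount $\gamma\in(0,1)$, define

$$
g_{j,t}^\pi(z,x)=\mathbb E_\pi[r_j(X_{j,t})\mid Z_0=z,X_0=x],\qquad Q_j^\pi=\sum_{t\ge0}\gamma^tg_{j,t}^\pi .
$$

Fix an integer $q\ge2$ and let $\|f\|_{C^q}=\max_{|\beta|\le q}\|\partial^\beta f\|_\infty$.

**Assumption 1 (Expected reward regularity).** For all $j,t,z$ and all factorized policies $\pi$, the function $g_{j,t}^\pi(z,\cdot)$ is $C^q$ and $\|g_{j,t}^\pi(z,\cdot)\|_{C^q}\le1$.

Let $\mathfrak M$ be the class of such MDPs on $G$. This is the assumption of Chikhi et al. with its constant normalized to one, except that we also differentiate in the action. Our class is therefore contained in theirs, and our lower bounds apply to it. Upper bounds need some regularity in the action, since a reward supported on a single action cannot be detected.

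**Rollouts.** Fix any $\bar p\in[1,\infty)$. In each episode, the learner chooses $Z_0$ and a law for $S_0$ under which every scalar coordinate has density at most $\bar p$. It then chooses all actions and observes all contexts, states and rewards, for as long as it wishes. Its choices may depend on the entire history. This covers on-policy rollouts from an initial law with bounded marginal densities. It also covers resets to chosen states with an arbitrarily small fixed amount of noise. None of our complexity bounds depends on $\bar p$.

Fix an agent $i$. Let $M^\star(\varepsilon)$ be the least positive integer $M$ with the following property: for every policy $\pi$, some learner uses $M$ rollouts and, on every MDP in $\mathfrak M$, achieves $\|\widehat Q-Q_i^\pi\|_\infty\le\varepsilon$ with probability at least $3/4$. For $\varepsilon\in(0,1)$, set

$$
\ell=1+\kappa_\pi,\quad \rho=\gamma^{1/\ell},\quad m_t=|\mathcal N_i^{\ell t}|,\quad L=\log\frac1\varepsilon,\quad
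T=\left\lceil\frac{\log\frac{2}{(1-\gamma)\varepsilon}}{\log(1/\gamma)}\right\rceil .
$$

## 3 Masked Networks

Call $\Phi$ an *admissible product on $U$* if $\Phi(x)=\prod_{j\in U}\phi_j(x_j)$ with $C^q$ factors, $|\phi_j|\le1$ and $\|\Phi\|_{C^q}\le1$. A *noisy query* at $x$ returns a fresh $\pm1$ variable with mean $\Phi(x)$.

**Theorem 1 (Rollouts reveal only noisy values).** There is $c_0=c_0(q)>0$ such that the following holds for every $G$, $i$ and $t\ge0$. There are a policy $\pi$, a reward $r_i(s_i)$ and a number $\lambda\ge c_0\gamma^{t+2}/(1-\gamma)$ such that, for every admissible product $\Phi$ on $U=\mathcal N_i^{\ell t}$ and every $h\in\{1,\frac12,\frac13,\dots\}$, some random MDP has these properties.

1. Every realization belongs to $\mathfrak M$.
2. Every realization satisfies $Q_i^\pi(0,x)=r_i(s_i)+\lambda\Phi(x)$ in a designated context $0$.
3. The transcript of any learner with $M$ rollouts can be simulated, up to total variation $|U|\bar phM^2$, with at most one noisy query per rollout. The simulator depends on neither $\Phi$ nor $h$.

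If instead $U=\mathcal N_i^t$, property 2 can be made to hold for all policies at once.

The MDP has three phases.

- **Mask.** Agent $j$ draws a sign with mean $\phi_j(x_j)$ and multiplies it by keys shared with its neighbors. The keys are read from a hidden table indexed by fine digits of the states. They cancel in the product of all signs.
- **Refresh.** The agents mask the signs again with fresh randomness.
- **Collect.** The policy and the dynamics multiply the signs together on their way to agent $i$, covering $\ell$ edges per step.

The canceling keys come from the dining cryptographers protocol (Chaum, 1988). Using states that never repeat to conceal random labels is a device from offline RL lower bounds (Foster et al., 2022; Jia et al., 2024). The additional difficulty here is that Assumption 1 quantifies over all policies. A policy could forward one masked sign to agent $i$, making its expected reward as rough as the keys. The refresh phase prevents this. After it, the law of the entire state depends on $x$ only through $\Phi(x)$.

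Theorem 1 also shows that the derivative bound in Lemma 1 of Chikhi et al. is sharp. Let $\beta$ be a state multi-index with $|\beta|\le q$ whose farthest agent is at distance $r\ge1$ from $i$. Taking $\Phi=s^\beta/\beta!$ and $t=\lceil r/\ell\rceil$ gives $\partial_s^\beta Q_i^\pi(0,\cdot)\ge c_0\gamma^3\rho^r/(1-\gamma)$. Their upper bound is $\rho^r/(1-\gamma)$.

## 4 Critic Estimation and Complexity

### 4.1 Matching bounds

For the upper bound we estimate each $g_{i,t}^\pi$ separately. It depends only on the agents in $\mathcal N_i^{\ell t}$, and we need it only to accuracy $\delta_t=\varepsilon/(2T\gamma^t)$. Early rewards thus need fine cells in few variables, and late rewards need coarse cells in many. This allocation is in the spirit of multilevel Monte Carlo (Heinrich, 2001).

**Algorithm 1 (Multiscale Taylor critic).**

1. Collect $M$ rollouts with $(Z_0,X_0)$ uniform, following $\pi$ afterwards.
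2. For each $t<T$ with $\delta_t<1$, cut each of the $n=Dm_t$ coordinates of $x_{\mathcal N_i^{\ell t}}$ into $\lceil4n^2(2/\delta_t)^{1/q}\rceil$ equal intervals. For each context and cube, estimate from the time-$t$ rewards the orthogonal projection of $g_{i,t}^\pi$ onto polynomials of degree less than $q$. Call the result $\widehat g_t$. If $\delta_t\ge1$, set $\widehat g_t=0$.
3. Return $\widehat Q=\sum_{t<T}\gamma^t\widehat g_t$.

**Theorem 2 (Minimax rollout complexity).** There are $c,C>0$, depending only on $q,D,\gamma,|\mathcal Z|$, such that for every graph, agent and $\varepsilon\in(0,1)$,

$$
\max_{0\le t<T}\left(\frac{c\,\gamma^t}{\varepsilon}\right)^{2+Dm_t/q}
\ \le\ M^\star(\varepsilon)\ \le\
\max_{0\le t<T}\left(\frac{C\,T^2m_t^{2q}\,\gamma^t}{\varepsilon}\right)^{2+Dm_t/q}.
$$

Algorithm 1 attains the upper bound. For any prescribed policy, the lower bound holds with $|\mathcal N_i^t|$ in place of $m_t$.

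**Corollary 1 (Lattices, trees and fixed networks).** Fix $q,D,\gamma,\kappa_\pi,|\mathcal Z|$ and let $\varepsilon\to0$.

(a) On a $d$-dimensional torus of side greater than $2\ell T$,

$$
\log M^\star(\varepsilon)=\frac Dq\cdot\frac{(2d)^d}{d!\,(d+1)^{d+1}}\cdot\frac{L^{d+1}}{\log^d(1/\rho)}+O(L^d\log L).
$$

In particular, on a ring, $\log M^\star(\varepsilon)\sim DL^2/(2q\log(1/\rho))$.

(b) At the root of a $\Delta$-regular tree truncated at depth at least $\ell T$, with $\Delta\ge3$ and $\alpha=\log(\Delta-1)/\log(1/\rho)$,

$$
\Omega(\varepsilon^{-\alpha})\le\log M^\star(\varepsilon)\le O(\varepsilon^{-\alpha}L).
$$

(c) On a fixed connected graph, $M^\star(\varepsilon)=\widetilde\Theta(\varepsilon^{-2-DN/q})$.

Part (c) is Stone's rate for an arbitrary smooth function of all $DN$ variables, so factorization does not improve the exponent. Parts (a) and (b) bound what any choice of radius, order, centroids or features can achieve. In particular, a uniform guarantee for the neural critic of Chikhi et al. cannot be polynomial in $1/\varepsilon$, uniformly in $N$, under their assumption.

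### 4.2 Comparison with Taylor Centroid

In our normalization, Theorem 1 of Chikhi et al. bounds the error of an order-$n$ expansion with $n<q$, radius $\kappa$ and $K$ centroids by

$$
\Delta_{\rm TC}=\frac{2\rho^{\kappa+1}}{1-\gamma}+\frac{\rho^\kappa W_\kappa^{n+1}+(1-\rho)\sum_{r<\kappa}\rho^rW_r^{n+1}}{(1-\gamma)(n+1)!}.
$$

Here $W_r$ is the largest $\ell_1$ distance, on the coordinates of $\mathcal N_i^r$, between a state and its centroid. Only the state is expanded, and the coefficients are functions of $(z,a)$.

**Proposition 1 (A square-root saving).** On a ring with $N>2\ell T$, put $E=d_sL^2/(q\log(1/\rho))$. Then $\Delta_{\rm TC}\le\varepsilon$ forces $\log K\ge E-O(L)$. Expanding each $g_{i,t}^\pi$ separately in the state achieves error $\varepsilon$ with $\exp(E/2+O(L\log L))$ expansion points in total.

### 4.3 When polynomially many samples suffice

The lower bound needs both rough kernels and inexact starts. The next result follows by combining discretization with the usual factor-by-factor estimator (Kearns & Koller, 1999).

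**Proposition 2 (Exact resets or Lipschitz kernels).** Under Assumption 1, suppose that either

(a) the learner may request a transition and its rewards from any exact $(z,x)$; or

(b) every $P_j(\cdot\mid z,\cdot)$ is $L_P$-Lipschitz from $\ell_1$ to total variation.

Then uniform error $\varepsilon$ is achieved with probability $3/4$ from $(C'm_T/\varepsilon)^{(\Delta+1)D+4}$ requests in case (a), or as many rollouts in case (b). The constant $C'$ depends only on $D,\gamma,|\mathcal Z|,\Delta$ and, in case (b), $L_P$.

Since $m_T\le(\Delta+1)^{\ell T}$, this is polynomial in $1/\varepsilon$ on every family of bounded degree. On trees, Corollary 1 and Proposition 2 thus separate exact from noisy resets exponentially.

## 5 Policy Learning and Mean-Square Error

The obstruction extends beyond the uniform norm. Let $J(\pi)=\frac1N\sum_j\mathbb E_\pi\sum_t\gamma^tr_j(X_{j,t})$, where $Z_0=0$ and $S_0$ is uniform.

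The *noisy parity assumption* concerns samples $(w,Y)$ with $w$ uniform in $\{\pm1\}^n$ and $Y\in\{\pm1\}$. It states that no polynomial-time algorithm distinguishes, with advantage $1/3$, the case $\mathbb E[Y\mid w]=0$ from the case $\mathbb E[Y\mid w]=\frac12\prod_{j\in\theta}w_j$ for a hidden uniformly random set $\theta$. Golowich et al. (2023) use noisy parities to prove hardness for block MDPs.

**Theorem 3 (Beyond uniform error).**

(a) Let $G$ be connected with radius $R$. A learner that returns, with probability $3/4$ on every MDP in $\mathfrak M$, a factorized policy with $J(\widehat\pi)\ge\sup_\pi J(\pi)-\varepsilon$ needs at least $(c\gamma^R/(N\varepsilon))^{2+d_aN/q}$ rollouts whenever $N\varepsilon\le c\gamma^R$.

(b) Let $G$ range over complete binary trees with root $i$. Let $\pi$ choose uniform actions, and let all rollouts start with $Z_0=0$ and $S_0$ uniform. Under the noisy parity assumption, no learner running in time $\mathrm{poly}(N,1/\varepsilon)$ outputs, with probability $3/4$ on every MDP in $\mathfrak M$, an efficiently evaluable critic with $\|\widehat Q(0,\cdot)-Q_i^\pi(0,\cdot)\|_{L^2}\le\varepsilon$.

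On binary trees, part (a) gives $2^{\Omega(N)}$ rollouts at inverse-polynomial accuracy. The norm in part (b) is taken under the uniform initial state–action law. The discounted occupancy dominates $1-\gamma$ times this law, so estimation in the on-policy occupancy norm is hard as well.

## 6 Conclusion and limitations

Under expected reward regularity, observing all local transitions does not improve the leading-order complexity of learning a critic on a lattice. Regressing each reward on the initial state and action is optimal.

Our hard kernels are discontinuous, as the assumption permits, and Proposition 2 shows that they cannot be uniformly Lipschitz. The results do not preclude efficiently finding stationary policies, which does not require an accurate critic. A factor $\log(1/\varepsilon)$ remains between the bounds on $\log M^\star$ for trees, and we do not claim that Theorem 3(a) is tight. We also leave open the case of exact restarts from previously visited states, which would reuse the keys.

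## A Appendix

**Overview.** Appendix B.1 constructs the masked network and proves Theorem 1. Appendices B.2 and B.3 prove the two halves of Theorem 2. Appendix B.4 derives Corollary 1 and Proposition 1. Appendices B.5 and B.6 prove Proposition 2 and Theorem 3.

## B Proofs of the main-text results

A *sign* is a $\{\pm1\}$-valued random variable, and it is *fair* if its mean is zero. We abbreviate $g_t=g_{i,t}^\pi$ and write $(\pi f)(z,s)=\int f(z,s,a)\,\pi(da\mid z,s)$, so that $g_{t+1}=P\pi g_t$.

Applying $\pi$ enlarges the radius on which a function depends by at most $\kappa_\pi$, and applying $P$ enlarges it by at most one. Hence $g_t$ depends only on $z$ and $x_{\mathcal N_i^{\ell t}}$. This is the finite-propagation property used by Chikhi et al.

### B.1 The masked network

**Storing signs.** Fix four disjoint closed intervals $I_{\sigma\tau}\subset[0,1]$ of positive length, indexed by $\sigma,\tau\in\{\pm1\}$. Fix piecewise polynomial $C^q$ functions $b,u:[0,1]\to[-1,1]$ with $(b,u)=(\sigma,\tau)$ on $I_{\sigma\tau}$. Applied to a local state or action, they read its first coordinate.

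To *write* $(\sigma,\tau)$ into a local state or action is to draw it uniformly, subject to its first coordinate lying in $I_{\sigma\tau}$. Let $\Lambda\ge1$ bound the $C^q$ norms of $b$, $u$ and $bu$, and set $c_0=(2\Lambda)^{-q}$.

**Masks.** Take a breadth-first spanning tree of $U$ rooted at $i$, with parent map $\mathsf p$. Put $U'=U\setminus\{i\}$ and

$$
E_j=\{v\in U': v=j\ \text{ or }\ \mathsf p(v)=j\}\subseteq\mathcal N_j,\qquad
\chi_j(w)=\prod_{v\in E_j}w_v\quad\text{for } w\in\{\pm1\}^{U'}.
$$

**Lemma B.1 (Masking).** For every $w$, $\prod_{j\in U}\chi_j(w)=1$. If $w$ is uniform and $\xi\in\{\pm1\}^U$ is fixed, then $(\xi_j\chi_j(w))_{j\in U}$ is uniform among the sign vectors with product $\prod_j\xi_j$.

*Proof.* Each $v\in U'$ belongs to exactly two sets, $E_v$ and $E_{\mathsf p(v)}$. Thus $\chi$ is a homomorphism into the group of sign vectors with product one. The product of $\chi_j(w)$ over the subtree rooted at $v$ equals $w_v$, so $\chi$ is injective. Both groups have $2^{|U|-1}$ elements, so it is bijective. $\square$

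**Keys.** Partition $[0,1]$ into intervals of length $h$. Draw a table of independent fair signs, one for each $v\in U'$ and each interval. Let $H_v(s)$ be the entry for $v$ and the interval containing the first coordinate of $s_v$. The table is the only randomness in the choice of the MDP.

**The MDP.** Label the contexts $0,1,2,\dots$ and let $z'=\min\{z+1,2\}$. Set $r_i=c_0u(s_i)$ and $r_j=0$ for $j\ne i$. Agents outside $U$ draw uniform next states. Independently, each $j\in U$ writes a pair into its next state as follows.

- *Mask ($z=0$).* It writes independent signs $(B_j,W_j)$, where $W_j$ is fair and $B_j$ has mean $\phi_j(x_j)\chi_j(H(s))$.
- *Refresh ($z=1$).* It writes $(\sigma_j,\sigma_j)$, where $\sigma_j$ has mean $\mu_j(x)=b(s_j)\prod_{v\in E_j}u(s_v)$.
- *Collect ($z\ge2$).* It writes $(\sigma_j,\sigma_j)$, where $\sigma_j$ has mean $\mu_j(x)=\prod_{v:\mathsf p(v)=j}b(a_v)$, with an additional factor $b(s_i)$ if $j=i$.

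Empty products equal one. For a fixed table, each rule reads only $z$ and $x_{\mathcal N_j}$, so the kernel factorizes as required.

**The policy.** For $v\in U'$, let $\mathsf r(v)$ be its ancestor at depth $\max\{d_G(i,v)-\kappa_\pi,1\}$, which may be $v$ itself. Agent $j\in U'$ writes $(\sigma,\sigma)$ into its action, where $\sigma$ has mean $\prod_{v:\mathsf r(v)=j}b(s_v)$. The other agents act uniformly. This policy has radius $\kappa_\pi$ because $d_G(v,\mathsf r(v))\le\kappa_\pi$.

**Proof of Theorem 1.**

*Step 1: regularity in context $0$.* Only agent $i$ has a nonzero reward. Fix any table and any factorized policy. In every context, $g_0=c_0u(s_i)$ has norm at most one. Since $W_i$ is fair, $g_1(0,\cdot)=0$.

Start from $(0,x)$ and put $Y=\prod_jB_j$. By independence and Lemma B.1, $\mathbb EY=\Phi(x)$. The refresh phase ignores actions and writes the signs $B_j\chi_j(W)$. Given $B$, these are uniform among the vectors with product $Y$. Therefore the conditional law of $S_2$ given $Y$ depends on neither $x$ nor the table. By the Markov property, for $n\ge2$,

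$$
g_n(0,x)=\frac{1+\Phi(x)}2F_++\frac{1-\Phi(x)}2F_-,
$$

where $F_\pm\in[-c_0,c_0]$ do not depend on $x$. Hence $\|g_n(0,\cdot)\|_{C^q}\le c_0\le1$.

*Step 2: regularity in the other contexts.* For $z\ge1$ and $n\ge1$, conditioning on the signs written in the first transition gives

$$
g_n(z,x)=\sum_{\sigma\in\{\pm1\}^U}F(\sigma)\prod_{j\in U}\frac{1+\sigma_j\mu_j(x)}2,
$$

where $|F(\sigma)|\le c_0$ and $F$ does not depend on $x$. Each $\mu_j$ is a product of functions $b$, $u$ or $bu$ of distinct scalar coordinates. These are bounded by one, so $|\partial^{\beta'}\mu_j|\le\Lambda^{|\beta'|}$ for $|\beta'|\le q$.

Each scalar coordinate occurs in at most two of the $\mu_j$. Applying $\partial^\beta$ to the product over $j$ therefore produces at most $2^{|\beta|}$ terms. Sum the absolute value of one term over $\sigma$. An undifferentiated factor contributes one, and a factor differentiated by $\beta'\ne0$ contributes $|\partial^{\beta'}\mu_j|$. Thus $|\partial^\beta g_n|\le c_0(2\Lambda)^{|\beta|}\le1$ for $|\beta|\le q$. This proves property 1.

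*Step 3: the critic.* Now use the policy defined above. Let $\mathsf f(i)=i$ and $\mathsf f(v)=\mathsf p(\mathsf r(v))$ for $v\in U'$. The vertex $\mathsf f(v)$ has depth $\max\{d_G(i,v)-\ell,0\}$.

Let $y^{(n)}$ be the signs stored at time $n+2$. The policy and the collect rule give

$$
y^{(n+1)}_j=\prod_{v:\mathsf f(v)=j}y^{(n)}_v,\qquad\text{and hence}\qquad
y_i^{(n)}=\prod_{v\in U\cap\mathcal N_i^{\ell n}}y_v^{(0)}.
$$

The vector $y^{(0)}$ is uniform given its product $Y$. So $y_i^{(n)}$ has mean $\Phi(x)$ if $\mathcal N_i^{\ell n}\supseteq U$, and mean zero otherwise. Property 2 follows with

$$
\lambda=c_0\sum_{n:\ \mathcal N_i^{\ell n}\supseteq U}\gamma^{n+2}\ \ge\ \frac{c_0\gamma^{t+2}}{1-\gamma}.
$$

*Step 4: simulation.* The table is read only in the first transition of an episode starting in context $0$, at entries determined by $S_0$. Reveal each entry when it is first read. Compare this experiment with an ideal one in which every reading returns a fresh fair sign. They can be coupled to agree until an entry is read twice. Given the past, the density bound implies that episode $e$ reads an old entry with probability at most $|U|(e-1)\bar ph$. The total variation distance is therefore at most $|U|\bar phM^2$.

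In the ideal experiment, condition on the past and on $X_0=x$. The keys $w$ are still uniform, because the learner chooses $A_0$ before they are read. We can write $B_j=\xi_j\chi_j(w)$, where the $\xi_j$ are independent signs with means $\phi_j(x_j)$, independent of $w$. By Lemma B.1, $B$ is uniform given its product, and this product has mean $\Phi(x)$.

The simulator obtains $Y$ by a noisy query at $x$ and draws $B$ uniformly with product $Y$. Everything else, including episodes starting in other contexts, follows rules that involve neither $\Phi$ nor the table. This reproduces the ideal experiment exactly and proves property 3.

*Step 5: all policies.* For $U=\mathcal N_i^t$, replace $b(a_v)$ by $b(s_v)$ in the collect rule. Actions after time zero then have no effect. Steps 1, 2 and 4 are unchanged, and Step 3 holds with $\mathsf f(v)=\mathsf p(v)$ and $\ell$ replaced by one. $\square$

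**Transfer of guarantees.** Suppose that a learner succeeds with probability $3/4$ on every MDP in $\mathfrak M$. Suppose also that, on the masked MDPs, success implies an event determined by its output and $\Phi$. Run against the simulator, it achieves that event with probability at least $3/4-|U|\bar phM^2$. The simulator does not depend on $h$, so letting $h\to0$ gives probability at least $3/4$.

### B.2 The lower bound

We use the standard testing argument with disjoint bumps (Stone, 1982).

**Lemma B.2 (Locating a bump).** There is $c_1=c_1(q)\in(0,\frac12]$ such that the following holds. Select $n\ge1$ scalar coordinates of $x_U$, let $\Xi\ge1$, and put $A=c_1/\Xi$. There are admissible products $\Phi_\omega\ge0$ that depend only on these coordinates, have maximum $A$, and are supported in disjoint cubes of these coordinates. Any adaptive algorithm that identifies every $\omega$ with probability $3/4$ needs at least $\Xi^{2+n/q}$ noisy queries.

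*Proof.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$ with $\varphi(1/2)=1$. Put $c_1=(9\|\varphi\|_{C^q})^{-q}$ and $k=\lceil8\Xi^{1/q}\rceil\le9\Xi^{1/q}$. Writing $y_1,\dots,y_n$ for the selected coordinates, define

$$
\Phi_\omega=A\prod_{r=1}^n\varphi(ky_r-\omega_r),\qquad\omega\in\{0,\dots,k-1\}^n .
$$

Then $\|\Phi_\omega\|_{C^q}\le A(k\|\varphi\|_{C^q})^q\le1$. Absorbing $A$ into $\phi_i$ shows that $\Phi_\omega$ is admissible.

Run an algorithm with $M$ queries and output $\widehat\omega$ against an oracle that returns fair signs, and call the resulting law $\mathbb P_0$. Let $N_\omega$ count its queries in cube $\omega$. Since

$$
\sum_\omega\Big(\frac{\mathbb E_0N_\omega}M+\mathbb P_0(\widehat\omega=\omega)\Big)\le2,
$$

some $\omega$ satisfies both $\mathbb E_0N_\omega\le2M/k^n$ and $\mathbb P_0(\widehat\omega=\omega)\le2/k^n\le1/4$. The law $\mathbb P_\omega$ under $\Phi_\omega$ is then at total variation distance at least $1/2$ from $\mathbb P_0$.

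The relative entropy of a fair sign with respect to a sign of mean $\mu$ is $-\frac12\log(1-\mu^2)$, which is at most $\mu^2$ for $|\mu|\le\frac12$. Pinsker's inequality and the chain rule give

$$
\tfrac12\le\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le A^2\,\mathbb E_0N_\omega\le2MA^2/k^n .
$$

Hence $M\ge k^n/(4A^2)\ge\Xi^{2+n/q}$. $\square$

**Proof of Theorem 2, lower bound.** Set $c=c_0c_1\gamma^2/3$ and $\Xi=c\gamma^t/\varepsilon$. If $\Xi<1$, the claim follows from $M^\star\ge1$. Otherwise apply Lemma B.2 to all $Dm_t$ coordinates of $U=\mathcal N_i^{\ell t}$, and embed the bumps by Theorem 1.

The functions $r_i+\lambda\Phi_\omega$ are at mutual uniform distance $\lambda A\ge3\varepsilon$, so an $\varepsilon$-accurate critic identifies $\omega$. By the transfer of guarantees, $M^\star$ noisy queries identify $\omega$ with probability $3/4$. Thus $M^\star\ge\Xi^{2+Dm_t/q}$. For a prescribed policy, use $U=\mathcal N_i^t$. $\square$

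### B.3 The upper bound

We need a piecewise polynomial regression bound with explicit dependence on the dimension.

**Lemma B.3 (Piecewise polynomial regression).** Let $(Z,X)$ be uniform on $\mathcal Z\times[0,1]^n$. Let $|Y|\le1$ and $\mathbb E[Y\mid Z,X]=f(Z,X)$, where $\|f(z,\cdot)\|_{C^q}\le1$. For $\delta,\zeta\in(0,1)$, put

$$
\Gamma=(4n)^q,\qquad k=\lceil4n^2(2/\delta)^{1/q}\rceil,\qquad p=\frac1{|\mathcal Z|k^n}.
$$

Then $M\ge\frac{16\Gamma^2}{p\delta^2}\log\frac{2\Gamma}{p\zeta}$ independent samples give uniform error at most $\delta$ with probability at least $1-\zeta$.

*Proof.* Fix a context $z$ and a cube $I$ of side $1/k$. Let $(e_\beta)_{|\beta|<q}$ be the tensor Legendre polynomials, orthonormal for the uniform probability measure on $I$. They satisfy $1\le\|e_\beta\|_\infty^2=\prod_r(2\beta_r+1)\le3^{|\beta|}$. Hence

$$
\sum_{|\beta|<q}\|e_\beta\|_\infty^2\le(1+3n)^{q-1}\le\Gamma .
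$$

In particular, there are at most $\Gamma$ of them, and the orthogonal projection $\Pi$ onto their span has norm at most $\Gamma$ on $L^\infty(I)$.

The Taylor polynomial of degree $q-1$ at the center of $I$ has error at most $(n/2k)^q/q!\le\frac12(n/k)^q$. Since $\Pi$ fixes this polynomial,

$$
\|f-\Pi f\|_\infty\le\tfrac12(1+\Gamma)(n/k)^q\le(4n^2/k)^q\le\delta/2 .
$$

Estimate the coefficient of $e_\beta$ by the sample mean of $p^{-1}\mathbf 1\{Z=z,X\in I\}\,Ye_\beta(X)$, which is unbiased. After division by $\|e_\beta\|_\infty$, this variable has absolute value and variance at most $1/p$. By Bernstein's inequality, the normalized sample mean deviates by more than $\tau=\delta/(2\Gamma)$ with probability at most $2e^{-Mp\tau^2/4}\le p\zeta/\Gamma$.

There are at most $\Gamma/p$ coefficients in total. With probability at least $1-\zeta$, the estimate is therefore within $\tau\Gamma=\delta/2$ of $\Pi f$ in every context and cube. $\square$

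**Proof of Theorem 2, upper bound.** For each $t<T$ with $\delta_t<1$, apply Lemma B.3 to $g_t$ with $n=Dm_t$, $\delta=\delta_t$ and $\zeta=1/(4T)$. If $\delta_t\ge1$, the zero estimate has error at most $\delta_t$. By a union bound, with probability at least $3/4$,

$$
\|\widehat Q-Q_i^\pi\|_\infty\le\sum_{t<T}\gamma^t\delta_t+\frac{\gamma^T}{1-\gamma}\le\varepsilon .
$$

It remains to count samples. Put $\Xi_t=CT^2m_t^{2q}\gamma^t/\varepsilon=CTm_t^{2q}/(2\delta_t)$. For large $C$ we have $k^q\le\Xi_t$. Moreover $\log(1/\delta_t)\le\log(2T/\varepsilon)=O(T)$, so the logarithm in Lemma B.3 is $O(Tm_t^2)$. The number of rollouts required for $g_t$ is thus

$$
O\big(Tm_t^{2q+2}\delta_t^{-2}\big)\,k^{Dm_t}\le\Xi_t^{2+Dm_t/q}
$$

for large $C$. The same rollouts serve all $t$. $\square$

### B.4 Explicit rates

**Proof of Corollary 1.** (a) For $t\le T=O(L)$, we have $m_t=(2\ell t)^d/d!+O(L^{d-1})$. The logarithms of both bounds in Theorem 2 therefore equal

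$$
\frac Dq\max_{0\le t<T}\frac{(2\ell t)^d}{d!}\Big(L-t\log\frac1\gamma\Big)+O(L^d\log L).
$$

Over real $t\ge0$, the maximum is attained at $t=\frac d{d+1}L/\log(1/\gamma)$. Rounding down changes the value by $O(L^d)$. Substituting and using $\log(1/\gamma)=\ell\log(1/\rho)$ gives the formula.

(b) Here $m_t=\Theta((\Delta-1)^{\ell t})=\Theta(\gamma^{-\alpha t})$. For the lower bound, take the largest $t$ with $c\gamma^t/\varepsilon\ge e$. It satisfies $t<T$ and $m_t=\Theta(\varepsilon^{-\alpha})$. In the upper bound, every exponent is $O(\varepsilon^{-\alpha})$ and every base has logarithm $O(L)$.

(c) For the lower bound, take $t=\max_jd_G(i,j)$, so that $m_t=N$. For the upper bound, use $m_t\le N$ and $T=O(L)$. $\square$

**Proof of Proposition 1.** If $\Delta_{\rm TC}\le\varepsilon$, then $\kappa+1\ge L/\log(1/\rho)$. Moreover, for every $r\le\kappa$,

$$
\min\{1,2W_r\}^q\le(2W_r)^{n+1}\le\frac{2^qq!\,\varepsilon}{(1-\rho)\rho^r}.
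$$

Around each centroid, take the box with half-width $W_{d_G(i,j)}$ in the coordinates of each $j\in\mathcal N_i^\kappa$. These $K$ boxes cover the local state cube. Comparing volumes gives $K\prod_j\min\{1,2W_{d_G(i,j)}\}^{d_s}\ge1$. Hence

$$
\log K\ge\frac{d_s}q\sum_{j\in\mathcal N_i^\kappa}\Big(L-d_G(i,j)\log\frac1\rho-O(1)\Big)_+=E-O(L).
$$

For the second claim, expand each $g_t$ with $\delta_t<1$ to order $q-1$ on a state grid with $\lceil d_sm_t\delta_t^{-1/q}\rceil$ intervals per coordinate of $s_{\mathcal N_i^{\ell t}}$. Its remainder is at most $\delta_t$. Replace the other terms by zero, so that the total error is at most $\varepsilon$. The calculation in Corollary 1(a), with $d=1$ and $d_s$ in place of $D$, bounds the logarithm of the total number of cells by $E/2+O(L\log L)$. $\square$

### B.5 Exact resets and Lipschitz kernels

**Proof of Proposition 2.** Put $U=\mathcal N_i^{\ell T}$, $m=m_T$ and $\tau=(1-\gamma)^2\varepsilon/4$. Cut every coordinate into $k$ equal intervals, and let $[x]$ be the center of the cell containing $x$.

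For each $j\in U$, each context and each cell of $x_{\mathcal N_j}$, collect a separate batch of $n_0$ samples of $s'_j$. In case (a), request them from the center of the cell. In case (b), use uniform starts that fall in the cell. Let $\bar P_j$ be their common law and $\widehat P_j$ their empirical law. Treat $P_g$ likewise, and form the product kernels $\bar P$ and $\widehat P$.

Let $\widehat g_0(z,x)$ be a reward of agent $i$ observed in the cell of $x_i$, so that $\|\widehat g_0-g_0\|_\infty\le D/k$. Define $\widehat g_{t+1}=\widehat P\pi\widehat g_t$ for $t<T$. By finite propagation, this involves only agents in $U$. With $V_t=\pi g_t$,

$$
\|\widehat g_{t+1}-g_{t+1}\|_\infty\le\|\widehat g_t-g_t\|_\infty+\|(\widehat P-\bar P)V_t\|_\infty+\|(\bar P-P)V_t\|_\infty .
$$

In case (a), $\bar PV_t(z,x)=g_{t+1}(z,[x])$, so Assumption 1 bounds the last term by $Dm/k$. In case (b), subadditivity of total variation over product measures bounds it by $2mL_P(\Delta+1)D/k$. Some $k=O(m/\varepsilon)$ makes this term and the initial error at most $\tau$.

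For a fixed context and cell of $x_U$, independence of the batches gives $\mathbb E\widehat PV_t=\bar PV_t$. Changing one of the at most $(m+1)n_0$ samples involved changes $\widehat PV_t$ by at most $2/n_0$. McDiarmid's inequality bounds the probability of a deviation above $\tau$ by $2\exp(-n_0\tau^2/(2m+2))$. There are $T|\mathcal Z|k^{Dm}$ choices of time, context and cell. Thus $n_0=O(m^2\varepsilon^{-2}\log(2m/\varepsilon))$ controls all of them with probability $7/8$.

On this event, $\|\widehat g_t-g_t\|_\infty\le2(t+1)\tau$. The estimate $\sum_{t<T}\gamma^t\widehat g_t$ then has error at most $2\tau/(1-\gamma)^2+\varepsilon/2=\varepsilon$.

The batches contain $O(mk^{(\Delta+1)D}n_0)$ samples, which is within the stated bound. In case (b), a Chernoff bound shows that $O(k^{(\Delta+1)D}n_0)$ uniform starts for each agent and context fill all batches with probability $7/8$. $\square$

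### B.6 Policy learning and mean-square error

**Proof of Theorem 3.** In both parts, let $i$ be a center of $G$ and let $R$ be its radius. Use the all-policy version of Theorem 1 with $t=R$, so that $U$ contains every agent.

(a) Apply Lemma B.2 to the $d_aN$ action coordinates, with $\Xi=c\gamma^R/(N\varepsilon)$. Then $\lambda A\ge3N\varepsilon$, and

$$
J(\pi)=\frac1N\mathbb E\,r_i(S_{i,0})+\frac\lambda N\,\mathbb E_\pi\Phi_\omega(X_0).
$$

Always playing the center of cube $\omega$ is a factorized policy and achieves $\mathbb E\Phi_\omega=A$. An $\varepsilon$-optimal policy thus has $\mathbb E\Phi_\omega\ge2A/3$, so its first action lies in cube $\omega$ with probability at least $2/3$. The policy therefore determines $\omega$. The transfer of guarantees and Lemma B.2 give the bound.

(b) Pad the parity samples with independent fair signs so that their dimension is the size $N$ of a complete binary tree. Fix an odd, piecewise polynomial $C^q$ function $\psi_0:\mathbb R\to[-1,1]$ that equals $1$ on $[1,\infty)$. Define

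$$
\psi(y)=\psi_0\big(4N(y-\tfrac12)\big),\qquad A=\tfrac12\big(4N\|\psi_0\|_{C^q}\big)^{-q},\qquad
\Phi_\theta(x)=A\prod_{j\in\theta}\psi(s_j),
$$

where $\psi$ reads the first coordinate of $s_j$. Each $\Phi_\theta$ is admissible. Since $|\psi|=1$ outside an interval of length $1/(2N)$, we have $\|\Phi_\theta\|_{L^2}^2\ge A^2/2$.

Given a sample $(w,Y)$, draw the first coordinate of each $s_j$ independently with density $1+w_j\psi$, and draw the other coordinates uniformly. Then $s$ is uniform. Conditionally on $s$, the $w_j$ are independent with means $\psi(s_j)$. Multiply $Y$ by an independent sign of mean $2A$. The result has conditional mean $\Phi_\theta$ in the parity case and zero in the null case.

Neither function depends on the action. Each sample therefore supplies the initial state and the noisy query for one simulated rollout. The simulation takes polynomial time, since the learner reads polynomially many bits and these can be sampled with exponentially small error.

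Run the learner with $\varepsilon=c_0\gamma^{R+2}A/10$, which is inverse polynomial in $N$ because $R\le\log_2N$. Let $f$ be $\widehat Q(0,\cdot)-r_i$ clipped to $[-\lambda,\lambda]$. Clipping does not increase its distance to $\lambda\Phi$, where $\Phi$ is $0$ or $\Phi_\theta$. If the learner succeeds, then $\|f\|_{L^2}\le\varepsilon$ in the null case, and $\|f\|_{L^2}\ge\lambda A/\sqrt2-\varepsilon\ge6\varepsilon$ in the parity case.

Polynomially many evaluations of $f$ at uniform points distinguish these alternatives with error probability at most $1/20$. The resulting test has advantage at least $1-2(\frac14+\frac1{20})-o(1)>\frac13$, contradicting the noisy parity assumption. $\square$
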